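\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sign}{sign}
\newcommand{\RR}{\mathbb R}\newcommand{\EE}{\mathbb E}\newcommand{\PP}{\mathbb P}
\newcommand{\A}{\mathbf A}\newcommand{\B}{\mathbf B}\newcommand{\D}{\mathbf D}
\newcommand{\G}{\mathbf G}\newcommand{\HH}{\mathbf H}\newcommand{\I}{\mathbf I}
\newcommand{\K}{\mathbf K}\newcommand{\M}{\mathbf M}\newcommand{\N}{\mathbf N}
\newcommand{\R}{\mathbf R}\newcommand{\U}{\mathbf U}\newcommand{\W}{\mathbf W}
\newcommand{\X}{\mathbf X}\newcommand{\bP}{\mathbf P}
\newcommand{\x}{\mathbf x}\newcommand{\y}{\mathbf y}\newcommand{\z}{\mathbf z}
\newcommand{\w}{\mathbf w}\newcommand{\g}{\mathbf g}\newcommand{\bb}{\mathbf b}
\newcommand{\bmu}{\boldsymbol\mu}\newcommand{\bPi}{\boldsymbol\Pi}
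\newcommand{\bzeta}{\boldsymbol\zeta}\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal F}\newcommand{\cS}{\mathcal S}
\newtheorem{Definition}{Definition}\newtheorem{Assumption}{Assumption}
\newtheorem{Theorem}{Theorem}\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}\newtheorem{Remark}{Remark}

\title{Saturated Attention Memorizes the Tokens with the Smallest Queries and Interpolates Optimally}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear probe on $p$ features has room to memorize $p$ out of $n$ labels. Random matrix analyses of Attention compute the resulting interpolation error. They do not say \emph{which} tokens are memorized, or whether that choice is a good one.

This paper answers both questions for Gaussian signal-plus-noise tokens, with $n$ and $p$ proportional, when a rank-one part of the query--key matrix saturates the nonlinearity. For tanh, sigmoid and self-masked Softmax Attention, we prove that the hat matrix of the ridgeless probe converges to the coordinate projector onto the $p$ tokens whose queries are smallest in absolute value. We also determine the ridge path and the logarithmic singular value law of the Attention output. When the query is aligned with the signal, the memorized tokens are exactly those with the most uncertain labels. One fixed head then attains the smallest interpolation error possible for any $p$ features computed without the labels. This error is exponentially small in the signal-to-noise ratio, while that of linear regression decays polynomially.
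\end{abstract}

\section{Introduction}

An Attention layer turns $n$ tokens of dimension $p$ into $n$ new tokens of the same dimension. A linear probe therefore has $p$ degrees of freedom whether it reads the input or the output. If Attention improves the fit, it does so by spending these degrees of freedom differently.

Liao, Liu, Hou, Zou and Ling \cite{liao} compared the two probes on signal-plus-noise tokens, for query--key weights equal to the identity plus a bounded rank-one term. They computed the limiting interpolation error and observed that Attention can beat linear regression at the same ridge penalty if the rank-one term is aligned with the signal.

Their model has a feature that plays no part in that calculation. With binary labels, some tokens are much harder than others. A token far from the decision boundary all but reveals its label, whereas the label of a token near the boundary can only be memorized. Linear regression spreads its degrees of freedom evenly over both kinds. This suggests a question:
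\begin{center}
\emph{Which tokens does Attention memorize, and can it reserve its memory for the hard ones?}
\end{center}

We show that it can, and that it does so optimally once the rank-one term is large. In that regime an entry-wise Attention matrix is close to a matrix of rank at most two, and appears to have collapsed. The remainder, however, has extensive rank. Its entries are graded on an exponential scale, and a one-dimensional partial transport problem determines its leading singular directions. The solution ranks the tokens by the size of their queries.

\subsection{Our Contribution}

\begin{enumerate}
\item In Theorem~\ref{th:loc}, we find the logarithmic singular value law of the saturated Attention output and prove that the hat matrix localizes. As the ridge penalty decreases, tokens are memorized in increasing order of absolute query. The order does not depend on the keys or on the bounded part of the weights.
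\item In Theorem~\ref{th:err} and Section~\ref{sec:compare}, we compute the interpolation error for an aligned query. Along the ridge path it matches a lower bound valid for \emph{every} label-blind smoother with the same degrees of freedom. With bounded weights, by contrast, entry-wise Attention never beats ridgeless linear regression.
\item The main technical step is Proposition~\ref{pr:sub}, a lower bound on the output over a subspace of nearly maximal dimension. The Attention matrix has dependent entries of exponentially different sizes, and it multiplies the same tokens from which it is built. We treat it without linearization or Gaussian equivalence.
\end{enumerate}

\subsection{Related Work}

\paragraph{Random matrix analyses of Attention.}
The closest work is \cite{liao}, from which we take the model and the interpolation error. Gaussian equivalence was proved for the Softmax matrix in \cite{hck} and for multi-head outputs in \cite{hk}, with applications to linear readouts. These results concern scores of order one, and the last two use deterministic orthogonal inputs. We treat diverging scores and identify where the singular vectors lie. To our knowledge, neither the localization nor its optimality was known.

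\paragraph{Attention with large scores.}
Training can drive the query--key weights to infinity, so that each query selects particular keys \cite{tarzanagh}. The selection studied here is a different one: it is made among queries, by the probe. Long-context limits with growing scores appear in \cite{bruno,yang}. Our estimate of the Softmax normalizers is the usual random energy computation \cite{derrida}, also used in \cite{yang}. Softmax heads can realize Bayes denoisers of Gaussian mixtures \cite{gabet}, which is similar in spirit to Proposition~\ref{pr:fit}. Fitting the posterior mean gives only the initial point of our error curve.

\paragraph{Graded matrices.}
Scaling a matrix by the dual variables of an assignment problem is a known pivoting technique \cite{on}. Hook \cite{hook} showed that optimal assignments give the exponents of leverage scores for generic Puiseux series matrices of fixed size. We use the same link in growing dimension, where the grading may be far too weak for one assignment to dominate a determinant. Determinants and small singular values of inhomogeneous matrices with independent entries are studied in \cite{frz,rz,cook}. Lemma~\ref{le:det} adapts the classical column-by-column method to our setting.

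\medskip
\emph{Notations.} We write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, $\|\cdot\|$ for Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. The matrix $\X_I$ consists of the columns of $\X$ indexed by $I$. Constants $C$ do not depend on $n$ and may change from line to line. Limits of random variables are in probability, and ``w.h.p.'' means with probability tending to one.

\section{Setup and Preliminaries}

\begin{Definition}[Signal-plus-noise model]
The tokens are $\x_i=y_i\bmu+\z_i\in\RR^p$, $i\le n$, where the $y_i$ are uniform on $\{\pm1\}$, $\z_i\sim\mathcal N(\mathbf 0,\I_p)$, and all are independent. Put $\X=[\x_1,\dots,\x_n]$ and $\rho=\|\bmu\|$.
\end{Definition}

\begin{Definition}[Attention]
Let $S_{ij}=\x_i^\top\W_K^\top\W_Q\x_j/\sqrt p$. The output is $\A=\X\K$. For \emph{entry-wise Attention}, $K_{ij}=f(S_{ij})/\sqrt p$. For \emph{self-masked Softmax Attention}, $K_{jj}=0$ and
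\[
K_{ij}=\sqrt p\,e^{S_{ij}}/Z_j\quad(i\ne j),\qquad Z_j=\textstyle\sum_{i\ne j}e^{S_{ij}}.
\]
\end{Definition}

As in \cite{liao}, the value matrix is absorbed into the probe. The mask removes the self-score, which can be of order $\sqrt p$ and would then take all the Softmax mass.

\begin{Assumption}[Bounded-plus-rank-one weights]\label{as:w}
For deterministic $\W_0$, unit vectors $\w_K,\w_Q$ and $\theta=\theta_n\ge0$,
\[
\W_K^\top\W_Q=\W_0+\theta\sqrt p\,\w_K\w_Q^\top,\qquad \|\W_0\|\le C,\qquad \|\W_0\|_F^2/p\to\tau>0.
\]
\end{Assumption}

\begin{Assumption}[Proportional limit]\label{as:d}
We have $p/n\to c\in(0,\infty)$, and the Gram matrix of $\bmu,\w_K,\w_Q$ does not depend on $n$. We write $\bar c=\min(c,1)$.
\end{Assumption}

Call $u_i=\w_K^\top\x_i$ the \emph{key} and $v_i=\w_Q^\top\x_i$ the \emph{query} of token $i$. Then
\[
S_{ij}=\xi_{ij}+\theta u_iv_j,\qquad \xi_{ij}=\x_i^\top\W_0\x_j/\sqrt p.
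\]
The weights in \cite{liao} have $\W_0=\I_p$ and $\theta\sqrt p=O(1)$. Our regime is the following.

\begin{Assumption}[Saturation]\label{as:s}
We have $\theta\to\infty$, and one of the following holds.
\begin{itemize}
\item[(E)] Attention is entry-wise, $f$ is $C^1$, and $C^{-1}e^{-\kappa|t|}\le f'(t)\le Ce^{-\kappa|t|}$ for some $\kappa>0$. In addition, either \textup{(E1)} $\w_K=\w_Q$, $\W_0\succeq0$ and $\theta=o(n)$, or \textup{(E2)} $\theta=o(\log n)$.
\item[(S)] Attention is self-masked Softmax and $\theta=o(\sqrt{\log n})$.
\end{itemize}
\end{Assumption}

Case (E) includes $\tanh$ ($\kappa=2$) and the sigmoid ($\kappa=1$).

\begin{Definition}[Hat matrix and interpolation error]
For $\gamma\ge0$, the probe $\hat\w$ minimizes $\frac1n\|\y-\A^\top\w\|^2+\gamma\|\w\|^2$. Its fitted values are $\HH\y$ and its interpolation error is $E_{\rm A}$, where
\[
\HH=\A^\top(\A\A^\top+n\gamma\I_p)^+\A,\qquad E_{\rm A}=\tfrac1n\|(\I-\HH)\y\|^2.
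\]
\end{Definition}

For $\gamma>0$, the matrix $(\I-\HH)/\gamma$ is the nonlinear resolvent of \cite{liao}. The leverage $H_{jj}\in[0,1]$ measures memorization: if it equals one, the probe reproduces $y_j$ whatever its value.

\section{Main Technical Results}

Let $F_u$ and $F_v$ be the distribution functions of $|u_1|$ and $|v_1|$. Put $t_s=F_v^{-1}(s)$, with $t_1=\infty$, and let $\bPi_s$ be the coordinate projector onto $J_s=\{j:|v_j|<t_s\}$. Define a speed $\Theta$ and a rate $\Gamma$ by
\[
\begin{array}{lll}
\text{(E):}&\Theta=\theta,&\Gamma(s)=\kappa\cdot\mathrm{Area}\{(a,t)\in\RR_+^2:F_u(a)+F_v(t)<s\},\\[3pt]
\text{(S):}&\Theta=\theta^2,&\Gamma(s)=t_s^2/2.
\end{array}
\]
In both cases $\Gamma$ is continuous and strictly increasing on $[0,1)$, with $\Gamma(0)=0$.

We begin with a determinant bound in which only the diagonal blocks need to fluctuate. It is proved in Appendix~\ref{ap:det}.

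\begin{Lemma}[Determinant of a nonlinear Gaussian matrix]\label{le:det}
Split $\{1,\dots,N\}$ into consecutive blocks of size at least $m$. Let $(\zeta_{ij})\in\RR^{N\times N}$ have independent Gaussian columns, with covariances between $C_0^{-1}\I$ and $C_0\I$ and with $|\EE\zeta_{ij}|\le C_0$. Let $M_{ij}=h_{ij}(\zeta_{ij})$ for $C^1$ functions of at most exponential growth. Suppose that $h_{ij}'(t)\ge\lambda e^{-\kappa|t|}$ with $\lambda>0$ whenever $i,j$ are in the same block. Then
\[
\EE\log|\det\M|\ge N\log(\lambda\sqrt m/C),\qquad C=C(C_0,\kappa).
\]
\end{Lemma}

The factor $\sqrt m$ cancels the normalization $1/\sqrt p$ of the Attention matrix, which is why $\theta$ may grow arbitrarily slowly. Combining the lemma with transport duality gives the next result, proved in Appendix~\ref{ap:sub}.

\begin{Proposition}[A large space of localized outputs]\label{pr:sub}
Let Assumptions~\ref{as:w}--\ref{as:s} hold. For $s\in(0,\bar c)$ and $\eps>0$ there is $\delta>0$ such that, w.h.p., on some subspace of $\RR^p$ of dimension at least $(s-\eps)n$,
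\[
\|\A^\top\w\|\ge e^{-(\Gamma(s)+\eps)\Theta}\sqrt n\,\|\w\|,\qquad
\|(\I-\bPi_s)\A^\top\w\|\le e^{-\delta\Theta}\|\A^\top\w\|.
\]
\end{Proposition}

Consider bounded penalties $\gamma=\gamma_n\ge0$ for which the following limit exists, and define the fraction $q$ by
\begin{equation}\label{eq:q}
\frac{\log(1/\gamma)}{2\Theta}\to\Gamma_0\in[0,\infty],\qquad q=\sup\{s\in[0,\bar c):\Gamma(s)\le\Gamma_0\}.
\end{equation}
A fixed positive penalty gives $q=0$, the ridgeless probe gives $q=\bar c$, and every intermediate value occurs. Our main theorem is proved in Appendix~\ref{ap:loc}.

\begin{Theorem}[Spectrum and localization of saturated Attention]\label{th:loc}
Let Assumptions~\ref{as:w}--\ref{as:s} hold. For every $s\in(0,\bar c)$,
\begin{equation}\label{eq:law}
-\frac1\Theta\log\sigma_{\lceil sn\rceil}(\A/\sqrt n)\to\Gamma(s).
\end{equation}
For penalties as in \eqref{eq:q},
\begin{equation}\label{eq:loc}
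\frac1n\|\HH-\bPi_q\|_F^2\to0.
\end{equation}
\end{Theorem}

Thus all but $o(n)$ leverages tend to $0$ or $1$, and the query of a token decides which. For example, Softmax Attention with $\gamma=e^{-\theta^2t^2}$ memorizes the tokens with $|v_j|<\min(t,t_{\bar c})$.

The convergence \eqref{eq:loc} leaves room for $o(n)$ exceptional directions. These matter, because they contain the odd functions of the query. The next result is proved in Appendix~\ref{ap:fit}.

\begin{Proposition}[Functions of the query are fitted at no cost]\label{pr:fit}
Let Assumptions~\ref{as:w}--\ref{as:s} hold, let $h$ be odd, bounded and Lipschitz, and let $\eps>0$. W.h.p.\ there is $\w$ with $\|\w\|\le\eps$ and $\frac1n\sum_j\big(h(v_j)-[\A^\top\w]_j\big)^2\le\eps$.
\end{Proposition}

Given $\x$, the label has mean $\tanh(\bmu^\top\x)$ and variance $\sech^2(\bmu^\top\x)$. Proposition~\ref{pr:fit} handles the mean, and Theorem~\ref{th:loc} handles the fluctuation around it; see Appendix~\ref{ap:err}.

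\begin{Theorem}[Interpolation error of saturated Attention]\label{th:err}
Let Assumptions~\ref{as:w}--\ref{as:s} and \eqref{eq:q} hold. For a token $\x$ with query $v$, put
\[
\bar E=\EE\big[\sech^2(\bmu^\top\x)\mathbf 1_{|v|\ge t_q}\big],\qquad
b_Q=\EE\big[\big(\tanh(\bmu^\top\x)-\tanh(\bmu^\top\w_Q\,v)\big)^2\big].
\]
Then $\bar E-o_\PP(1)\le E_{\rm A}\le\bar E+b_Q+o_\PP(1)$. In particular, if $\rho>0$ and $\w_Q=\bmu/\rho$, then
\begin{equation}\label{eq:star}
E_{\rm A}\to E_*(q):=\sqrt{\frac2\pi}\;e^{-\rho^2/2}\int_{t_q}^\infty\frac{e^{-t^2/2}}{\cosh(\rho t)}\,dt,
\end{equation}
where $t_q$ is now the $q$-quantile of $|\rho+\zeta|$, $\zeta\sim\mathcal N(0,1)$.
\end{Theorem}

\section{Interpolation Error: Saturated Attention versus Linear Regression}\label{sec:compare}

Throughout this section, $c<1$ and $\rho>0$.

\subsection{Linear Regression and Bounded Weights}

The error of linear regression increases with the penalty. By \cite[Proposition~2]{liao}, its limit as $n\to\infty$ and then $\gamma\to0$ is
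\[
E_{\rm LR}=\frac{1-c}{1+\rho^2}.
\]
Bounded weights cannot improve on this value, as we show in Appendix~\ref{ap:weak}.

\begin{Proposition}[Bounded weights]\label{pr:weak}
Let Assumptions~\ref{as:w} and \ref{as:d} hold with $\W_0=\I_p$ and $\theta\sqrt p=O(1)$. Let Attention be entry-wise with $f,f',f''$ bounded. Then $E_{\rm A}\ge E_{\rm LR}-o_\PP(1)$ for every fixed $\gamma>0$.
\end{Proposition}

For such $f$, including $\tanh$, the advantage observed in \cite{liao} at equal penalties therefore disappears when linear regression may lower its penalty.

\subsection{Optimality of Saturated Attention}

A \emph{label-blind smoother} is a symmetric matrix $0\preceq\tilde\HH\preceq\I_n$ that is a measurable function of $\X$. It may use $\bmu$ and may mix tokens arbitrarily. We measure its degrees of freedom by $\mathrm{df}=\tr(2\tilde\HH-\tilde\HH^2)$, as in \cite{bht}. A ridge probe on any $k$ features computed from $\X$ is such a smoother, with $\mathrm{df}\le k$. The following elementary bound is proved in Appendix~\ref{ap:err}.

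\begin{Proposition}[A lower bound for all label-blind features]\label{pr:floor}
If a label-blind smoother has $\mathrm{df}/n\le q+o_\PP(1)$, then $\frac1n\|(\I-\tilde\HH)\y\|^2\ge E_*(q)-o_\PP(1)$.
\end{Proposition}

By \eqref{eq:loc}, saturated Attention has $\mathrm{df}/n\to q$. Together with \eqref{eq:star}, this gives:

\begin{Corollary}[One head is optimal]
Under Assumptions~\ref{as:w}--\ref{as:s} with $\w_Q=\bmu/\rho$, the ridge path of Attention attains the bound of Proposition~\ref{pr:floor} for every $q\in[0,c]$. No measurable map $\X\mapsto\Phi(\X)\in\RR^{p\times n}$ has asymptotically smaller interpolation error than ridgeless saturated Attention.
\end{Corollary}

\begin{Remark}[Size of the gain]
We have $E_*(c)<(1-c)E_*(0)<E_{\rm LR}$. The middle term is what one gets by fitting the posterior mean and spreading the leverage evenly. At $\rho=1$ and $c=1/2$, the three values are about $0.075$, $0.225$ and $0.25$, so most of the gain comes from choosing what to memorize. As $\rho\to\infty$ we have $t_c=\rho+O(1)$, and hence $E_*(c)=e^{-(2+o(1))\rho^2}$, whereas $E_{\rm LR}\asymp\rho^{-2}$.
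\end{Remark}

\begin{Remark}[Fixed strength and penalty]
For every $\eps>0$ there are constants $\theta,\gamma>0$ such that, for an aligned query and all large $n$, $\PP(|E_{\rm A}-E_*(c)|>\eps)\le\eps$. Indeed, take $\gamma=e^{-2\Gamma(c)\Theta}$. If the claim failed for every $\theta$, a sufficiently slowly growing sequence $\theta_n$ would contradict Theorem~\ref{th:err}.
\end{Remark}

\begin{Remark}[Only the query needs to be aligned]
Under (E2) or (S), the key direction is arbitrary and may be orthogonal to the signal. It can change the penalty at which a token is memorized, but not the order of memorization or the curve $E_*$.
\end{Remark}

\section{Conclusion and Perspectives}

A saturated Attention head makes a linear probe memorize tokens in increasing order of absolute query. With an aligned query this is the order of decreasing label uncertainty, and the resulting interpolation error is optimal among all label-blind features.

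The effect requires exponentially small penalties, by \eqref{eq:law}, and it concerns the fit to the given labels rather than the test error. Our proofs use Gaussian noise and a rank-one saturating term. We do not claim that the upper limits on $\theta$ in Assumption~\ref{as:s} are sharp. Weights of higher rank, which lead to transport problems in several dimensions, and the error at fixed $\theta$ remain open.

\appendix
\section{Mathematical Proofs}

Let $\cS$ be the span of $\bmu,\w_K,\w_Q$. Write $\x_i=\bar\x_i+\g_i$ with $\bar\x_i\in\cS$ and $\g_i\in\cS^\perp$, so that $\X=\bar\X+\G$. Let $\cF$ be generated by all $(y_i,\bar\x_i)$. Keys and queries are $\cF$-measurable, and the $\g_i$ are standard Gaussian vectors of $\cS^\perp$, independent of $\cF$. The pair $(u_1,v_1)$ either has a density or satisfies $|u_1|=|v_1|$. Under (S) we set $\kappa=1$.

\subsection{Useful Lemmas}

We use the following bound \cite{ds}. For $k\le N$, all singular values of an $N\times k$ standard Gaussian matrix are within $\sqrt k+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$. In particular, $\|\X\|\le C\sqrt n$ w.h.p.\ and $\EE\|\X\|^2\le Cn$.

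\begin{Lemma}[Subsets of tokens]\label{le:gauss}
Let $I$ be an $\cF$-measurable set of tokens.
\begin{enumerate}
\item[(a)] If $|I|\le(1-\eps)p$, then w.h.p.\ $\sigma_{|I|}(\X_I)\ge\sigma_{|I|}(\G_I)\ge\sqrt n/C$.
\item[(b)] Given $\cF$ and $\G_I$, the vectors $(\xi_{ij})_{i\in I}$, $j\notin I$, are independent and Gaussian. There are constants $\kappa_0,C_0>0$ such that, if $|I|\le\kappa_0p$, then w.h.p.\ their covariances lie between $C_0^{-1}\I$ and $C_0\I$, and their means have entries bounded by $C_0$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Part (a) follows from the bound above, since $\G_I=\bP_{\cS^\perp}\X_I$. In (b), the means $\x_i^\top\W_0\bar\x_j/\sqrt p$ are uniformly $O_\PP(\log n/\sqrt p)$, because $\dim\cS\le3$. The covariance is $\X_I^\top\W_0\bP_{\cS^\perp}\W_0^\top\X_I/p$, which is bounded above w.h.p.

By Assumption~\ref{as:w}, $\W_0$ has at least $2\kappa_0p$ singular values above some $\kappa_0>0$. The span of the corresponding right singular vectors contains a subspace $\mathcal T$ of dimension at least $2\kappa_0p-6$ with $\mathcal T\perp\cS$ and $\W_0\mathcal T\perp\cS$. For all $\bb$,
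\[
\|\bP_{\cS^\perp}\W_0^\top\X_I\bb\|\ge\sup_{\mathbf t\in\mathcal T,\,\|\mathbf t\|\le1}(\W_0\mathbf t)^\top\G_I\bb\ge\kappa_0\|\bP_{\W_0\mathcal T}\G_I\bb\|\ge\sqrt p\,\|\bb\|/C,
\]
where the last step holds w.h.p.\ by the Gaussian bound.
\end{proof}

\begin{Lemma}[Trimming]\label{le:trim}
For fixed $\lambda$ and large $n$, $\EE e^{\lambda|\xi_{12}|}\le C$. For fixed $\eps>0$, the following holds w.h.p. Let $\B$ be any matrix indexed by tokens with $|B_{ij}|\le\eta e^{\kappa|\xi_{ij}|}/\sqrt p$ for $i\ne j$ and $|B_{jj}|\le\eta$. Then $\|\B\|_F^2\le C\eta^2\theta n$, and $\|\B^\top\z\|\le C\eta\sqrt\theta\,\|\z\|$ on a subspace of codimension at most $\eps n$.
\end{Lemma}

\begin{proof}
Integrating over $\x_1$ gives $\EE e^{\pm\lambda\xi_{12}}\le C\,\EE e^{C\|\x_2\|^2/p}\le C$. By Markov's inequality, $\sum_{i\ne j}e^{2\kappa|\xi_{ij}|}\le\theta n^2$ w.h.p. This bounds $\|\B\|_F$. Finally, $\sigma_{\lfloor\eps n\rfloor+1}(\B)\le\|\B\|_F/\sqrt{\eps n}$.
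\end{proof}

\begin{Lemma}[Softmax normalizers]\label{le:norm}
Under \textup{(S)}, put $\pi_{ij}=K_{ij}/\sqrt p$. For fixed $j$ and $\eta>0$,
\[
\theta^{-2}\log(Z_j/p)-v_j^2/2\to0,\qquad\textstyle\sum_i\pi_{ij}\mathbf 1_{|u_i/\theta-v_j|>\eta}\to0.
\]
\end{Lemma}

\begin{proof}
Condition on $\x_j$. We may assume that $v=v_j$ and $\|\x_j\|/\sqrt p$ are bounded. Given $y_i$, the pair $(\xi_{ij},u_i)$ is Gaussian with bounded mean and covariance, and $u_i$ has variance one. Tilting its law by $e^{\xi_{ij}+\theta u_iv}$ gives a measure of mass $e^{\theta^2v^2/2+O(\theta)}$, under whose normalization $u_i\sim\mathcal N(\theta v+O(1),1)$. Hence $\EE Z_j\le ne^{\theta^2v^2/2+C\theta}$. The terms with $|u_i/\theta-v|>\eta$ have total mean at most $ne^{\theta^2v^2/2-\eta^2\theta^2/3}$.

Given also $u_i\in[\theta v,\theta v+1]$, we have $\xi_{ij}\ge-C\theta$ with probability at least $1/2$. So each of the $n-1$ independent terms of $Z_j$ exceeds $e^{\theta^2v^2-C\theta}$ with probability at least $e^{-\theta^2v^2/2-C\theta}=n^{-o(1)}$. Chebyshev's inequality gives $Z_j\ge ne^{\theta^2v^2/2-C\theta}$ w.h.p. Both claims now follow from Markov's inequality.
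\end{proof}

Since the tokens are exchangeable, a property that holds w.h.p.\ for a fixed token holds for all but $o_\PP(n)$ tokens.

\subsection{Proof of Lemma~\ref{le:det}}\label{ap:det}

Add the blocks one at a time. When a block of size $k\ge m$ is added, the leading principal minor is multiplied by the determinant of the Schur complement $\mathbf S=\M_{22}-\M_{21}\M_{11}^{-1}\M_{12}$. Here $\M_{11}$ is almost surely invertible by induction, and $\mathbf S=\M_{22}$ for the first block. It suffices to show that $\EE\log|\det\mathbf S|\ge k\log(\lambda\sqrt k/C)$.

The number $|\det\mathbf S|$ is the product of the distances from each column to the span of its predecessors. Let column $j$ have $k-\ell$ predecessors in $\mathbf S$, and condition on all earlier columns of $(\zeta_{ij})$. This fixes $\M_{11}$, $\M_{21}$ and the predecessors. Let $\U\in\RR^{k\times\ell}$ have orthonormal columns orthogonal to the predecessors. The distance is at least $\|\mathbf Y\|$, where $\mathbf Y=\U^\top\mathbf S\mathbf e_j$.

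By the Cauchy--Binet formula, some set $B$ of $\ell$ rows satisfies $\det(\U_B)^2\ge\binom k\ell^{-1}\ge(\ell/(ek))^\ell$. Condition further on $\zeta_{ij}$ for all $i\notin B$. Then
\[
\mathbf Y=\U_B^\top\big(h_{ij}(\zeta_{ij})\big)_{i\in B}+\text{constant}.
\]
The vector $(\zeta_{ij})_{i\in B}$ is conditionally Gaussian, with some mean $\bar\bzeta$ and with covariance between $C_0^{-1}\I$ and $C_0\I$. By a change of variables, $\mathbf Y$ has density at most
\[
\Big(\frac{C\sqrt{k/\ell}}\lambda\Big)^{\ell}\sup_{\mathbf t}e^{\kappa\|\mathbf t\|_1-\|\mathbf t-\bar\bzeta\|^2/(2C_0)}
\le\Big(\frac{C'\sqrt{k/\ell}}\lambda\Big)^{\ell}e^{\kappa\|\bar\bzeta\|_1}=:L.
\]
A ball of radius $r$ in $\RR^\ell$ has volume at most $(Cr/\sqrt\ell)^\ell$. Thus $T=L(C\|\mathbf Y\|/\sqrt\ell)^\ell$ satisfies $\PP(T\le x)\le x$, and $\EE\log T\ge-1$. The set $B$ is independent of column $j$, so Jensen's inequality gives $\EE\|\bar\bzeta\|_1\le C\ell$. Therefore
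\[
\EE\log\|\mathbf Y\|\ge\log(\lambda\ell/\sqrt k)-C.
\]
Sum over $\ell\le k$ and use $k!\ge(k/e)^k$. \qed

\subsection{Proof of Proposition~\ref{pr:sub}}\label{ap:sub}

\subsubsection{Matrices concentrated along a matching}

Fix $s\in(0,\bar c)$, put $\Omega=(0,s)\setminus\{s/2\}$, and let $*$ be an extra isolated point. Suppose that token $i$ has a row mark $\alpha_i$ and a column mark $\beta_i$ in $\Omega\cup\{*\}$, given by fixed functions of $u_i$ and $v_i$. Let $I=\{i:\alpha_i\ne*\}$ and $J=\{j:\beta_j\ne*\}$. Consider a matrix $\M_J$ with $n$ rows and with columns indexed by $J$, such that
\begin{equation}\label{eq:M}
M_{ij}=e^{-\theta\Delta_{ij}}h_{ij}(\xi_{ij})/\sqrt p\quad(i\ne j),\qquad|M_{jj}|\le Ce^{-\theta\Delta_{jj}}.
\end{equation}
The numbers $\Delta_{ij}$ and the $C^1$ functions $h_{ij}$ are $\cF$-measurable. We assume the following.
\begin{enumerate}
\item[(M1)] $\PP(\alpha_1\in B)=\PP(\beta_1\in B)=\mathrm{Leb}(B)$ for Borel $B\subset\Omega$, and $\PP(\alpha_1=\beta_1\ne*)=0$.
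\item[(M2)] $|h_{ij}(t)|\le Ce^{\kappa|t|}$ and $h_{ij}'(t)\ge e^{-\kappa|t|}/C$.
\item[(M3)] There is a fixed continuous function $\Delta$ on $(\Omega\cup\{*\})\times\Omega$, zero on the diagonal and positive elsewhere, such that almost surely $\Delta_{ij}\ge\Delta(\alpha_i,\beta_j)$, with equality for $i\in I$.
\end{enumerate}

\begin{Lemma}[Invertibility along a matching]\label{le:match}
Let $\D$ be diagonal with $D_{ii}\ge1$, and $D_{ii}=1$ for $i\notin I$. For all $\eps,\delta>0$, w.h.p.\ there is a subspace of $\RR^p$ of dimension at least $(s-\eps)n$ on which $\z=\D\X^\top\w$ satisfies
\[
\|\M_J^\top\z\|\ge e^{-\delta\theta}\|\z\|,\qquad\|\z\|\ge\|\X^\top\w\|\ge\sqrt n\,\|\w\|/C.
\]
\end{Lemma}

\begin{proof}
\emph{Step 1: separate rows from columns.} Choose finitely many disjoint closed intervals $B_r\subset\Omega$ of total length at least $s-\eps$, each of length at most $\eta$. Put
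\[
J^r=\{j:\beta_j\in B_r\},\qquad I^r=\{i:\alpha_i\in B_r\}\setminus J^r.
\]
A token removed in forming $I^r$ has $|\alpha_i-\beta_i|\le\eta$. By (M1), for small $\eta$, w.h.p.\ at most $\eps n$ tokens are removed in total and $|I^r|\le\kappa_0p$ for all $r$. Decreasing $\delta$ strengthens the lemma. By (M3) and compactness, we may therefore assume that
\begin{equation}\label{eq:off}
\Delta_{ij}\ge\delta\quad\text{if $j\in J^r$, and either $i\notin I$ or $i\in I^{r'}$ with $r'\ne r$.}
\end{equation}

Subdivide the intervals into a total of $L$ cells, so that $\Delta(\alpha,\beta)\le\eps\delta$ when $\alpha,\beta$ share a cell. In each cell, discard rows or columns to make their numbers equal, and discard the cell if fewer than $\eps n/L$ rows remain. Keep the names $I^r,J^r$ for the resulting $\cF$-measurable sets. They have a common size $N_r$, and $I^r\cap J^r=\emptyset$. By the law of large numbers, $\sum_rN_r\ge(s-4\eps)n$ w.h.p.

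\emph{Step 2: count small singular values.} Let $\M^r$ be the submatrix on $I^r\times J^r$, and condition on $\cF$ and $\G_{I^r}$. On the event of Lemma~\ref{le:gauss}(b), Lemma~\ref{le:det} applies with the cells as blocks, $m=\eps n/L$ and $\lambda=e^{-\eps\delta\theta}/(C\sqrt p)$. It gives
\[
\EE\log|\det\M^r|\ge-N_r(\eps\delta\theta+C).
\]
Also $\EE\sum_k\log^+\sigma_k(\M^r)\le\EE\|\M^r\|_F^2\le CN_r$. Hence $\EE\sum_k\log^-\sigma_k(\M^r)\le N_r(\eps\delta\theta+C)$. For large $n$, the expected number of singular values below $e^{-\delta\theta/2}$ is thus at most $3\eps N_r$. With probability at least $1-3\sqrt\eps-o(1)$, there are at most $\sqrt\eps\,n$ such values in all the $\M^r$ together. No independence between different $r$ is needed.

\emph{Step 3: choose the probes.} Start from the span of $\{\x_i:i\in I\}$. Since $s<c$, Lemma~\ref{le:gauss}(a) shows that it has dimension $|I|=sn+o_\PP(n)$ and that $\|\X_I^\top\w\|\ge\sqrt n\|\w\|/C$ on it. Consequently
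\[
\|\z_{I^c}\|=\|\X_{I^c}^\top\w\|\le C\|\X_I^\top\w\|\le C\|\z_I\|.
\]
Require $z_i=0$ for $i\in I\setminus\bigcup_rI^r$. Require also that each $\z_{I^r}$ be orthogonal to the left singular vectors of $\M^r$ counted in Step~2. On the columns $\bigcup_rJ^r$, the blocks $\M^r$ then contribute to $\M_J^\top\z$ a vector of norm at least $e^{-\delta\theta/2}\|\z\|/C$. By \eqref{eq:off} and Lemma~\ref{le:trim}, the other entries contribute at most $C\sqrt\theta e^{-\delta\theta}\|\z\|$ after $\eps n$ further linear constraints.

This proves the inequalities in dimension at least $(s-5\eps-\sqrt\eps)n$, with probability at least $1-3\sqrt\eps-o(1)$. Since $\eps$ is arbitrary, the lemma follows.
\end{proof}

Below we write $\bb=\X^\top\w$, so that $\A^\top\w=\K^\top\bb$. We impose a fixed multiple of $\eps n$ additional linear constraints on $\w$, which is harmless after renaming $\eps$.

\subsubsection{Entry-wise Attention}\label{ap:E}

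Let $f_\pm=f(\pm\infty)$. Then $|f(t)-f_\pm|\le Ce^{\mp\kappa t}$ for all real $t$. The matrix $\K_\infty=(f_{\sign(u_iv_j)})/\sqrt p$ has rank at most two. Write
\[
\K=\K_\infty+\R+\N,
\]
where $\N=0$ under (E1), and otherwise $\N$ is the diagonal of $\K-\K_\infty$. Under (E2) we have $\|\N\|\le C/\sqrt p$, which is smaller than $e^{-C'\theta}$ for every fixed $C'$ and large $n$. For $i\ne j$,
\[
R_{ij}=e^{-\kappa\theta|u_iv_j|}h_{ij}(\xi_{ij})/\sqrt p,\qquad
h_{ij}(t)=e^{\kappa\theta|u_iv_j|}\big(f(t+\theta u_iv_j)-f_{\sign(u_iv_j)}\big),
\]
and (M2) holds. Moreover $|R_{jj}|\le Ce^{-\kappa\theta|u_jv_j|}$: either $R_{jj}=0$, or (E1) gives $\xi_{jj}\ge0$ and $u_jv_j\ge0$.

We match the smallest keys to the smallest queries in reverse order. Put $a_s=F_u^{-1}(s)$ and
\[
T(a)=F_v^{-1}\big((s-F_u(a))_+\big),\qquad\phi(a)=\int_a^\infty T,\qquad\psi(t)=\min_{a\ge0}\{at+\phi(a)\}.
\]
Then $\kappa\phi(0)=\Gamma(s)$, and $\phi$ vanishes on $[a_s,\infty)$. The function being minimized has derivative $t-T(a)$. For $0<t<t_s$ its unique minimizer is $T^{-1}(t)\in(0,a_s)$. We have $\psi\le\phi(0)$, with equality on $[t_s,\infty)$. Factor
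\begin{equation}\label{eq:fac}
\R=\D\M\D',\qquad\D=\diag(e^{\kappa\theta\phi(|u_i|)}),\qquad\D'=\diag(e^{-\kappa\theta\psi(|v_j|)}).
\end{equation}
All columns of $\M$ satisfy \eqref{eq:M}, with $\Delta_{ij}=\kappa\big(|u_iv_j|+\phi(|u_i|)-\psi(|v_j|)\big)\ge0$.

Take $\alpha_i=F_u(|u_i|)$ and $\beta_j=s-F_v(|v_j|)$ when these lie in $\Omega$, and $*$ otherwise. Almost surely $J=J_s$. Marks in $\Omega$ satisfy $\alpha_i=\beta_j$ exactly when $|v_j|=T(|u_i|)$. This gives (M3), with $\Delta(*,\cdot)$ evaluated at $|u|=a_s$. It also gives (M1), because the graph of $T$ is Lebesgue-null and meets the diagonal only once.

Choose $\eta$ with $F_u(\eta)=\eps$, and then $0<\delta\le\eps/2$ with $3\delta\le\kappa\int_0^\eta(t_s-T)$. On the subspace of Lemma~\ref{le:match},
\[
\|\bPi_s\R^\top\bb\|\ge e^{-(\Gamma(s)+\delta)\theta}\|\z\|.
\]
Impose $\K_\infty^\top\bb=0$, and $b_i=0$ whenever $|u_i|\le\eta$. For the remaining rows and for $j\notin J_s$, we have $\Delta_{ij}=\kappa\int_0^{|u_i|}(|v_j|-T)\ge3\delta$. After trimming by Lemma~\ref{le:trim},
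\[
\|(\I-\bPi_s)\R^\top\bb\|\le C\sqrt\theta\,e^{-(\Gamma(s)+3\delta)\theta}\|\z\|.
\]
The term $\|\N^\top\bb\|\le\|\N\|\|\z\|$ is negligible against both bounds. This proves the proposition under (E).

\subsubsection{Softmax Attention}\label{ap:S}

Now $\K=\R\diag(p/Z_j)$, where $R_{ij}=e^{\xi_{ij}+\theta u_iv_j}/\sqrt p$ for $i\ne j$ and $R_{jj}=0$. Put $a_*=F_u^{-1}(1-s)$ and
\[
T(u)=\sign(u)F_v^{-1}\big((F_u(|u|)-1+s)_+\big),\qquad\phi(u)=\int_0^uT,\qquad\psi(v)=\max_u\{uv-\phi(u)\},
\]
the last for $0<|v|<t_s$. The map $T$ is an increasing bijection from $\{|u|>a_*\}$ to $\{0<|v|<t_s\}$, and it carries the key law on the first set to the query law on the second. The maximum is attained only at $T^{-1}(v)$. Both $\phi$ and $\psi$ are nonnegative, and $\phi=0$ on $[-a_*,a_*]$.

Let $B(v)=\PP(-t_s<v_1\le v)$. Take $\beta_j=B(v_j)$ if $0<|v_j|<t_s$ and $\alpha_i=B(T(u_i))$ if $|u_i|>a_*$, with $*$ otherwise. The event $v_1=T(u_1)$ is null: either there is a density, or $|v_1|=|u_1|>|T(u_1)|$ almost surely. So (M1) holds. On the columns $J=J_s$, factor
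\[
\R_J=\diag(e^{\theta\phi(u_i)})\,\M_J\diag(e^{\theta\psi(v_j)}).
\]
Then \eqref{eq:M}, (M2) and (M3) hold with $h_{ij}=\exp$, $\Delta_{ij}=\phi(u_i)+\psi(v_j)-u_iv_j$ and $\Delta(*,B(v))=\psi(v)-a_*|v|>0$. On the subspace of Lemma~\ref{le:match}, we obtain
\begin{equation}\label{eq:Slow}
\|\bPi_s\R^\top\bb\|\ge e^{-\theta}\|\bb\|.
\end{equation}

Impose $b_i=0$ if $|u_i|>L$. Impose $[\R^\top\bb]_j=0$ if
\[
|v_j|>L,\quad\text{or}\quad|v_j^2/2-\Gamma(s)|\le2\delta,\quad\text{or}\quad|\theta^{-2}\log(Z_j/p)-v_j^2/2|>\delta.
\]
For large $L$ and small $\delta$, Lemma~\ref{le:norm} shows that w.h.p.\ these are at most $\eps n$ constraints. On the remaining columns, $p/Z_j\ge e^{-(\Gamma(s)-\delta)\theta^2}$ for $j\in J_s$, and $p/Z_j\le e^{-(\Gamma(s)+\delta)\theta^2}$ for $j\notin J_s$. Lemma~\ref{le:trim} with $\eta=e^{L^2\theta}$ gives, after $\eps n$ more constraints,
\begin{equation}\label{eq:Sup}
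\|(\I-\bPi_s)\K^\top\bb\|\le e^{-(\Gamma(s)+\delta)\theta^2+C\theta}\|\bb\|.
\end{equation}
By \eqref{eq:Slow}, $\|\bPi_s\K^\top\bb\|\ge e^{-(\Gamma(s)-\delta)\theta^2-\theta}\|\bb\|$. This proves the proposition under (S). \qed

\subsection{Proof of Theorem~\ref{th:loc}}\label{ap:loc}

\paragraph{Singular values.}
Proposition~\ref{pr:sub}, the min--max principle and the continuity of $\Gamma$ give
\begin{equation}\label{eq:half}
-\Theta^{-1}\log\sigma_{\lceil sn\rceil}(\A/\sqrt n)\le\Gamma(s)+o_\PP(1).
\end{equation}
We prove the reverse inequality.

Under (S), the bound \eqref{eq:Sup} used only $2\eps n$ constraints on $\w\in\RR^p$, and not Lemma~\ref{le:match}. Add the constraints $\bPi_s\A^\top\w=0$. W.h.p.\ we get a subspace of codimension at most $(s+3\eps)n$ on which $\|\A^\top\w\|\le e^{-\Gamma(s)\theta^2}\sqrt n\|\w\|$. The min--max principle and continuity give \eqref{eq:law}.

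Under (E), the matrix $(\A-\X\R)/\sqrt n$ is the sum of a matrix of rank at most two and a matrix of norm less than $e^{-C'\theta}$ for every $C'$. So \eqref{eq:half} holds for $\X\R$, and it suffices to prove \eqref{eq:law} for $\X\R$. Put $\ell_i=-\theta^{-1}\log\sigma_i(\X\R/\sqrt n)$ and $k=\lceil sn\rceil$.

The product of the $k$ largest singular values is submultiplicative, since it is the norm of the $k$th exterior power. By Lemma~\ref{le:trim}, this product for $\M$ is at most $(\|\M\|_F^2/k)^{k/2}\le(C\theta)^{k/2}$. The functions $\phi$ and $-\psi$ are bounded and nonincreasing. Hence \eqref{eq:fac} and the law of large numbers give
\[
\frac1n\sum_{i\le k}\ell_i\ge\kappa\,\EE\big[\psi(|v_1|)\mathbf 1_{|v_1|<t_s}-\phi(|u_1|)\big]-o_\PP(1).
\]
Since $\psi(T(a))-\phi(a)=aT(a)$, the main term equals
\[
\kappa\int_0^sF_u^{-1}(x)F_v^{-1}(s-x)\,dx=\kappa\iint_{\RR_+^2}\big(s-F_u(a)-F_v(t)\big)_+\,da\,dt=\int_0^s\Gamma.
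\]
The $\ell_i$ are nondecreasing, so \eqref{eq:half} and upper Riemann sums give $\frac1n\sum_{i\le(s-\eta)n}\ell_i\le\int_0^{s-\eta}\Gamma+o_\PP(1)$. Subtracting, we find $\ell_k\ge\Gamma(s-\eta)-o_\PP(1)$. Letting $\eta\to0$ proves \eqref{eq:law}.

\paragraph{Localization.}
First, $\tr\HH\le qn+o_\PP(n)$. If $q=\bar c$, this follows from the rank. Otherwise take $s\in(q,\bar c)$. Then $\Gamma(s)>\Gamma_0$, so by \eqref{eq:law} the eigenvalues $\sigma_k^2/(\sigma_k^2+n\gamma)$ of $\HH$ with $k\ge sn$ tend to zero uniformly. Let $s\downarrow q$.

Second, $\tr(\HH\bPi_q)\ge qn-o_\PP(n)$. We may assume $q>0$. For every $\mathbf o\in\RR^n$ and $\gamma\ge0$,
\begin{equation}\label{eq:var}
\|(\I-\HH)\mathbf o\|^2\le\mathbf o^\top(\I-\HH)\mathbf o=\min_\w\big\{\|\mathbf o-\A^\top\w\|^2+n\gamma\|\w\|^2\big\}.
\end{equation}
Take $s\in(0,q)$ and $0<\eps<\Gamma_0-\Gamma(s)$. The image under $\A^\top$ of the subspace in Proposition~\ref{pr:sub} has dimension at least $(s-\eps)n$. Its unit vectors satisfy
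\[
\mathbf o^\top(\I-\HH)\mathbf o\le\gamma e^{2(\Gamma(s)+\eps)\Theta}\to0,\qquad\|(\I-\bPi_q)\mathbf o\|\le e^{-\delta\Theta}.
\]
Summing $\mathbf o^\top\bPi_q\HH\bPi_q\mathbf o=1-o(1)$ over an orthonormal basis gives $\tr(\HH\bPi_q)\ge(s-\eps-o(1))n$. Let $\eps\to0$ and $s\uparrow q$.

Finally, $\|\HH-\bPi_q\|_F^2\le\tr\HH+\tr\bPi_q-2\tr(\HH\bPi_q)\le o_\PP(n)$. \qed

\subsection{Proof of Proposition~\ref{pr:fit}}\label{ap:fit}

In both cases we choose an $\cF$-measurable set $I$ with $|I|\le p/2$ w.h.p., together with $\cF$-measurable values $\bb_I$, and take $\w=\G_I(\G_I^\top\G_I)^{-1}\bb_I$. Then $\w\in\cS^\perp$ and $\w^\top\x_i=b_i$ for $i\in I$. By Lemma~\ref{le:gauss}(a), $\|\w\|^2\le C\|\bb_I\|^2/n$ w.h.p.

\paragraph{Entry-wise Attention.}
Let $\chi$ be continuous with compact support. Take $I=\{i:\chi(\theta u_i)\ne0\}$ and $b_i=\theta\sqrt p\,\chi(\theta u_i)/n$. Then $|I|=O_\PP(n/\theta)$ and $\|\w\|^2=O_\PP(\theta/n)=o_\PP(1)$. We have
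\begin{equation}\label{eq:two}
[\A^\top\w]_j=\frac\theta n\sum_i\chi(\theta u_i)f(S_{ij})+\frac1{\sqrt p}\sum_{i\notin I}\w^\top\g_i\,f(S_{ij}).
\end{equation}

Condition on $\cF$, $\G_I$ and $\x_j$. The terms $i\ne j$ of the second sum are independent, with variances at most $C\|\w\|^2/p$. Gaussian integration by parts bounds their means by $C|\w^\top\W_0\x_j|/p$ in absolute value. The term $i=j$ is at most $C\|\w\|\|\x_j\|/\sqrt p$. Given $\cF$ and $\G_I$, the mean square of the second sum over $j$ therefore has expectation at most
\[
C\|\w\|^2\,\EE\big[1+\|\X\|^2/n\mid\cF,\G_I\big]=o_\PP(1).
\]

Given $\x_j$, the first sum has variance $O(\theta/n)$, and its term $i=j$ is $O(\theta/n)$. For $i\ne j$, split $\xi_{ij}$ into $\g_i^\top\W_0\x_j/\sqrt p$ and $\bar\x_i^\top\W_0\x_j/\sqrt p$. The first part is centered Gaussian, independent of $\bar\x_i$, with variance $\tau+o_\PP(1)$. The second is $\|\bar\x_i\|\,O_\PP(p^{-1/2})$, and $\EE[\|\bar\x_i\|\mid u_i]$ is bounded for $u_i$ near zero. Let $\nu_u,\nu_v$ be the densities of $u_1,v_1$. Since $f$ is Lipschitz, the first sum equals
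\begin{equation}\label{eq:mix}
\nu_u(0)\int\chi(t)\bar f(tv_j)\,dt,\qquad\bar f(x)=\EE f(\sqrt\tau\zeta+x),\quad\zeta\sim\mathcal N(0,1),
\end{equation}
up to $o_\PP(1)$. It is also bounded by $C\theta|I|/n=O_\PP(1)$ uniformly in $j$. By exchangeability, \eqref{eq:mix} approximates \eqref{eq:two} in mean square over $j$.

By the law of large numbers, it remains to show that the closure in $L^2(\nu_v)$ of the functions \eqref{eq:mix} contains all odd functions. We use a Wiener-type argument. The closure contains $v\mapsto\tilde f(tv)$ for all $t$, where $\tilde f(x)=\bar f(x)-\bar f(-x)$. The derivative $\tilde f'$ is positive and decays exponentially. Suppose that an odd $k\in L^2(\nu_v)$ is orthogonal to all these functions. Differentiating in $t$ gives $\int_0^\infty k(v)\nu_v(v)\,v\tilde f'(tv)\,dv=0$. Multiply by $t^{\mathrm i\omega}$ and integrate over $t>0$. Fubini's theorem gives
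\[
\int_0^\infty t^{\mathrm i\omega}\tilde f'(t)\,dt\cdot\int_0^\infty v^{-\mathrm i\omega}k(v)\nu_v(v)\,dv=0,\qquad\omega\in\RR.
\]
The first factor is analytic and positive at $\omega=0$, so its zeros are isolated. The second factor is continuous and hence vanishes identically. It is the Fourier transform, in $\log v$, of an integrable function, so $k=0$.

\paragraph{Softmax Attention.}
Fix $a>0$ with $\PP(|u_1|>a)<c/2$. Take $I=\{i:|u_i|>a\}$ and $b_i=h(u_i/\theta)/\sqrt p$. W.h.p., $\|\w\|^2\le C/n$ and $\|\X^\top\w\|\le C$. We have
\[
[\A^\top\w]_j=\sum_{i\in I}\pi_{ij}h(u_i/\theta)+\sqrt p\sum_{i\notin I}\pi_{ij}\w^\top\x_i.
\]
The first sum is bounded. By Lemma~\ref{le:norm} and $v_j\ne0$, it equals $h(v_j)+o_\PP(1)$, and hence it approximates $h(v_j)$ in mean square over $j$.

Given $\x_j$ with $\|\x_j\|\le C\sqrt p$, each other token satisfies $u_i\sign(v_j)\ge a+1$ and $\xi_{ij}\ge-C'$ with probability bounded below, if $C'$ is large. By Hoeffding's inequality and a union bound, w.h.p.\ $Z_j\ge ne^{(a+1)\theta|v_j|}/C$ for all $j$. By Cauchy--Schwarz, the mean square of the second sum is then at most
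\[
\frac C{n^2}\sum_{i\ne j}e^{2\xi_{ij}}e^{-2\theta|v_j|}.
\]
Its expectation is at most $C(\EE e^{-4\theta|v_1|})^{1/2}\to0$, by Lemma~\ref{le:trim}. \qed

\subsection{Proofs of Theorem~\ref{th:err} and Proposition~\ref{pr:floor}}\label{ap:err}

Given $\X$, the labels are independent and bounded, with means $m_j=\tanh(\bmu^\top\x_j)$ and variances $V_j=\sech^2(\bmu^\top\x_j)$. If $0\preceq\B\preceq\I$ is a function of $\X$, then $\y^\top\B\y$ has conditional variance at most $C(\|\B\mathbf m\|^2+\|\B\|_F^2)\le Cn$. Therefore
\begin{equation}\label{eq:bv}
\frac1n\y^\top\B\y=\frac1n\mathbf m^\top\B\mathbf m+\frac1n\sum_jB_{jj}V_j+o_\PP(1).
\end{equation}

For Theorem~\ref{th:err}, take $\B=(\I-\HH)^2$. Since $\|\B-(\I-\bPi_q)\|_F\le2\|\HH-\bPi_q\|_F$, the second term tends to $\bar E$. Let $h_j=\tanh(\bmu^\top\w_Q\,v_j)$. Proposition~\ref{pr:fit}, \eqref{eq:var} and the boundedness of $\gamma$ give $\|(\I-\HH)\mathbf h\|^2=o_\PP(n)$. Hence the first term lies between $0$ and
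\[
\tfrac1n\|\mathbf m-\mathbf h\|^2+o_\PP(1)=b_Q+o_\PP(1).
\]
If $\w_Q=\bmu/\rho$, then $b_Q=0$ and $|v|$ has density $\sqrt{2/\pi}\,e^{-(t^2+\rho^2)/2}\cosh(\rho t)$. This gives \eqref{eq:star}.

For Proposition~\ref{pr:floor}, take $\B=(\I-\tilde\HH)^2$, so that $\tr\B\ge(1-q)n-o_\PP(n)$. Let $v_j=\bmu^\top\x_j/\rho$ and $\lambda=\sech^2(\rho t_q)$. Since $0\le B_{jj}\le1$,
\[
B_{jj}V_j\ge\lambda B_{jj}+(V_j-\lambda)\mathbf 1_{|v_j|\ge t_q}.
\]
The average of the right side is at least $E_*(q)-o_\PP(1)$. Now apply \eqref{eq:bv}. \qed

\subsection{Proof of Proposition~\ref{pr:weak}}\label{ap:weak}

We first give a version of the linearization in \cite[Lemma~1]{liao} that separates $\G$ from $\cF$. Put $\W=\W_K^\top\W_Q$, $a_1=\EE f'(\zeta)$ and
\[
\K_0=f(\G^\top\G/\sqrt p)/\sqrt p,\qquad N_{ij}=f'(\g_i^\top\g_j/\sqrt p)-a_1.
\]
Given $\g_1,\g_3$, the pair $(\g_1^\top\g_2,\g_3^\top\g_2)/\sqrt p$ is centered Gaussian with a covariance $\boldsymbol\Sigma$ satisfying $\EE\|\boldsymbol\Sigma-\I_2\|^2\le C/p$. As $f'$ is bounded and Lipschitz, coupling with a standard pair gives $|\EE[N_{12}N_{23}\mid\g_1,\g_3]|\le C\|\boldsymbol\Sigma-\I_2\|$. Thus each term of $\EE\tr\N^4$ with four distinct indices is $O(1/p)$. There are $O(n^3)$ other terms, all bounded, so $\|\N\|=O_\PP(n^{3/4})$.

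We have $S_{ij}=(\g_i^\top\g_j+\bar\x_i^\top\W\bar\x_j)/\sqrt p$ and $\max_i\|\bar\x_i\|^2=O_\PP(\log n)$. Taylor's formula gives
\[
\K=\K_0+\frac{a_1}p\bar\X^\top\W\bar\X+\frac1p\N\odot(\bar\X^\top\W\bar\X)+\mathbf E,\qquad\|\mathbf E\|_F=O_\PP(n^{-1/2}\log^2n).
\]
Since $\dim\cS\le3$, the entry-wise product term has spectral norm $O_\PP(n^{-1/4}\log n)$.

Let $r_j=y_j-\bmu^\top\bar\x_j/(1+\rho^2)$. The triples $(y_j,r_j,\bar\x_j)$ are independent and centered, with $\EE r_j\bar\x_j=0$ and $\EE r_j^2=\EE r_jy_j=1/(1+\rho^2)$. Let $\bP$ project onto the kernel of $\G\K_0$. The matrices $\bP$ and $\K_0\bP$ are independent of $\cF$ and have Frobenius norm $O(\sqrt n)$, and $\tr\bP\ge n-p$. Computing variances, we find that $\bar\X\bP\mathbf r$ and $\bar\X\K_0\bP\mathbf r$ have norm $O_\PP(\sqrt n)$. Likewise, both $\y^\top\bP\mathbf r$ and $\|\bP\mathbf r\|^2$ equal $\tr\bP/(1+\rho^2)+O_\PP(\sqrt n)$.

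Since $\G\K_0\bP=0$, the expansion of $\K$ now gives $\|\A\bP\mathbf r\|=o_\PP(n)$. Comparison with $\w=0$ shows that $\|\hat\w\|^2\le1/\gamma$. By Cauchy--Schwarz,
\[
E_{\rm A}\ge\frac{\big((\y-\A^\top\hat\w)^\top\bP\mathbf r\big)^2}{n\|\bP\mathbf r\|^2}
=\frac{\tr\bP}{n(1+\rho^2)}+o_\PP(1)\ge E_{\rm LR}-o_\PP(1).
\]
This proves the proposition. \qed

\end{document}
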